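# Non-Exchangeable Mean Field Markov Decision Processes in the long run: from the uniform value to the limit of the $N$-agent problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mean field Markov decision processes (MDPs) with a continuum of heterogeneous agents and a common noise, as the discount factor tends to one. No concavity is assumed, and the long-run value may depend on the initial state.

We first prove that a uniform value exists when the individual dynamics is non-expansive on a compact space and the agents are coupled only through the reward, the common noise and a common action. The dependence on the label is merely measurable. We then construct a finite-state model, with an arbitrarily weak analytic graphon interaction through the actions, whose normalized discounted values do not converge. They do converge whenever the continuum of labels is replaced by a finite set.

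Finally, we consider finite Lipschitz models with a fixed set of possible transitions, in which every state lies in an aperiodic maximal end component and the interaction is weak inside these components. We prove that the optimal average reward of $N$ agents converges, with error $O(N^{-1/3})$, to the least solution of a new Bellman equation. This limit can be strictly larger than the long-run value of the mean field MDP.

## 1 Introduction

Mean field MDPs describe a planner who controls a large population in discrete time. For exchangeable agents, the discounted problem is well understood [1, 5, 13, 14]. Mekkaoui and Pham [12] extended this theory to agents who carry a label $u\in I=[0,1]$. They lift the problem to the space $\mathcal P_\lambda(I\times\mathcal X)$ of label–state distributions, derive its Bellman equation, and compare its value $\hat V$ with the value $V_N$ of $N$ agents. The discount factor $\beta$ is fixed in their work. Unless the Lipschitz constant of the dynamics is small, their convergence exponent vanishes as $\beta\to1$.

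The average reward problem was studied for exchangeable agents by Bäuerle [1], who assumes bounded relative values. Bayraktar and Kara [3] assume a bound on the Lipschitz constant and prove the convergence of the $N$-agent values. In both works the population forgets its initial state. Related results cover linear-quadratic models [2], and heterogeneous weakly coupled MDPs with linear rewards, mixing assumptions and no common noise [15, 23].

Without ergodicity, the main existence results for a long-run value are those of Rosenberg, Solan and Vieille [20], Renault [17], Renault and Venel [19], and Venel and Ziliotto [22]. They rest on a metric for which the state space is precompact and the dynamics is non-expansive. A continuum of labels separates these two properties:

- The Wasserstein distance makes $\mathcal P_\lambda(I\times\mathcal X)$ compact. The dynamics may expand it, because agents with close labels drift apart.
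- The fibered distance $\int_I\mathcal W(\mu^u,\mu'^u)\,du$ inherits the non-expansiveness of the individual dynamics. As observed in [12], it is not compact.

**Our work and contributions.** We investigate the two iterated limits
$$
v=\lim_{\beta\to1}\lim_{N\to\infty}(1-\beta)V_N,\qquad g=\lim_{N\to\infty}\lim_{\beta\to1}(1-\beta)V_N .
$$

- Theorem 3.1 shows that $v$ exists, and that one control is nearly optimal for all long horizons, when the individual dynamics is non-expansive and has no mean field term. As in [22], we approach an invariant measure and apply Birkhoff's theorem. Here the invariant measure can be approached only weakly, and a weak error may later become large. We show that it is small at most times, by applying the ergodic theorem to a *pair* of agents. This step adapts the Hilbert–Schmidt kernel argument from the theory of weak mixing [8].

- Theorem 3.3 shows that $v$ can fail to exist under an arbitrarily weak interaction through the actions. The cause is heterogeneity: a continuum of finite-state agents can store an unbounded integer as the frequency of a pattern in the label. The construction uses Cover's idea of testing a coin with finite memory [6], and a logarithmic sensitivity bound of the kind known for the coin problem [4].

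- Theorem 3.5 treats finite interacting models under Assumption 2.2. It shows that both limits exist, identifies $g$ with a rate of convergence, and characterizes when $g=v$. In a four-state example, $v=1/12$ and $g=1/4$. The proof uses the decomposition of a finite MDP into end components [7, 21], the tracking of a simulated system as in [10], and a reflection estimate in the style of Harrison and Reiman [9].

**Outline of the paper.** Section 2 sets up the two control problems. Section 3 states the results and Section 4 proves them. Appendix A contains three auxiliary lemmas.

**Notations.** We write $\lambda$ for the Lebesgue measure on $I$. For a compact metric space $Y$, $\mathcal P_\lambda(I\times Y)$ is the set of probability measures $\mu(du,dy)=du\,\mu^u(dy)$. It is compact for the $1$-Wasserstein distance $\mathcal W$. Products carry the sum metric and finite sets carry the discrete metric. The $\ell^1$ norm of a finite vector is $|\cdot|$. Disintegrations and optimal couplings are always chosen measurably. The letter $C$ denotes constants that depend only on the model.

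## 2 Problem formulation and assumptions

### 2.1 The mean field problem

Let $\mathcal X$, $A$ and $B$ be compact metric spaces of states, individual actions and common actions. A common action applies to all agents at once. The setting of [12] corresponds to a singleton $B$. The common noise $(e_t)_{t\ge1}$ is an i.i.d. sequence in a standard Borel space. Set
$$
\mathcal S=\mathcal P_\lambda(I\times\mathcal X),\qquad \mathbf A=\mathcal P_\lambda(I\times\mathcal X\times A)\times B .
$$
For $\mathbf a=(\nu,b)\in\mathbf A$, let $s(\mathbf a)\in\mathcal S$ be the label–state marginal of $\nu$.

The data are a Borel transition kernel $P(dy\mid u,x,a,\mathbf a,e)$ and a continuous reward $\hat f:\mathbf A\to\mathbb R$. The usual example is $\hat f(\nu,b)=\int f(u,x,a,\nu)\,d\nu$. The lifted transition is
$$
\hat F(\mathbf a,e)(du,dy)=\int_{\mathcal X\times A}P(dy\mid u,x,a,\mathbf a,e)\,\nu(du,dx,da).
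$$

Consider a filtration $(\mathcal F_t)$ such that $e_{t+1}$ is $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$. A **flow** is an adapted process $\mathbf a_t=(\nu_t,b_t)$ whose states $\mu_t=s(\mathbf a_t)$ satisfy $\mu_{t+1}=\hat F(\mathbf a_t,e_{t+1})$. The normalized discounted value is
$$
v_\beta(\mu)=\sup_{\text{flows from }\mu}\ \mathbb E\Big[(1-\beta)\sum_{t\ge0}\beta^t\hat f(\mathbf a_t)\Big].
$$
The filtration may contain public randomization, which does not change the value. For the models of [12], $v_\beta=(1-\beta)\hat V$.

Conditionally on a flow and on the common noise, an **agent driven by the flow** is the Markov chain
$$
(U,Y_0)\sim\mu_0,\qquad \alpha_t\sim\nu_t(da\mid U,Y_t),\qquad Y_{t+1}\sim P(\cdot\mid U,Y_t,\alpha_t,\mathbf a_t,e_{t+1}).\tag{2.1}
$$
The conditional law of $(U,Y_t,\alpha_t)$ is then $\nu_t$. Conversely, the conditional laws of an agent who moves according to $P$ under any non-anticipative rule form a flow.

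A measure $\pi\in\mathcal P(\mathbf A)$ is **invariant** if $s(\mathbf a)$ and $\hat F(\mathbf a,e_1)$ have the same law when $\mathbf a\sim\pi$ is independent of $e_1$. Starting from $\mu_0\sim s\sharp\pi$ and drawing $\mathbf a_t$ from $\pi(\cdot\mid s=\mu_t)$ then gives a **stationary flow**.

### 2.2 The $N$-agent formulation

Here $\mathcal X$, $A$ and $B$ are finite. Agent $i$ has label $i/N$. As in [12], $\mu_N^\lambda[\mathbf x]\in\mathcal S$ is the measure that gives the state $x^i$ to the labels in $[\frac{i-1}N,\frac iN)$. We use the same notation for vectors of state–action pairs.

At time $t$, the planner chooses $\boldsymbol\alpha_t\in A^N$ and $b_t\in B$, using the whole past and independent randomization. Put $\mathbf a_t=(\mu_N^\lambda[\mathbf X_t,\boldsymbol\alpha_t],b_t)$. The reward is $\hat f(\mathbf a_t)$. Given the past and $e_{t+1}$, the agents move independently according to $P(\cdot\mid i/N,X_t^i,\alpha_t^i,\mathbf a_t,e_{t+1})$.

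This is a finite MDP. If $V_N$ is its discounted value, the limit
$$
g_N(\mathbf x)=\lim_{\beta\to1}(1-\beta)V_N(\mathbf x)
$$
exists. It equals the optimal long-run average reward and is attained by a stationary deterministic policy [16, Chapters 9–10].

### 2.3 Assumptions

The following two assumptions are used separately.

**Assumption 2.1.** The kernel $P$ does not depend on $\nu$. For each $(u,e)$, it is weakly continuous in $(x,a,b)$ and satisfies
$$
\mathcal W\big(P(\cdot\mid u,x,a,b,e),P(\cdot\mid u,x',a,b,e)\big)\le d(x,x').
$$

When $\mathcal X$, $A$ and $B$ are finite, every Borel kernel that does not depend on $\nu$ satisfies Assumption 2.1.

For the second assumption, let $\mathcal X$ be finite, with sets $S(x,a)\subset\mathcal X$ of possible successors. A nonempty set $D\subset\mathcal X$ is an **end component** if every $x\in D$ has an action with $S(x,a)\subset D$, and these actions connect $D$ strongly. The union of two intersecting end components is again an end component. The maximal ones are therefore disjoint, and we call them **classes**. For $x$ in a class $D$, the pair $(x,a)$ is **internal** if $S(x,a)\subset D$, and **exiting** otherwise.

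**Assumption 2.2.** The sets $\mathcal X$, $A$ and $B$ are finite, and the following conditions hold.

(i) For some $\kappa>0$, $P(y\mid u,x,a,\mathbf a,e)$ is at least $\kappa$ when $y\in S(x,a)$, and is zero otherwise.

(ii) The classes form a partition $\mathcal D$ of $\mathcal X$, and each class is aperiodic. We fix $r\ge1$ such that any two states of a class are joined by a path of exactly $r$ internal steps, and we put $p_0=(\kappa/|A|)^r$.

(iii) The reward is $L$-Lipschitz in $\nu$, and
$$
\big|P(\cdot\mid u,x,a,(\nu,b),e)-P(\cdot\mid u',x,a,(\nu',b),e)\big|\le L|u-u'|+L'\,\mathcal W(\nu,\nu'),
$$
where $L'=L$ for exiting pairs and $L'=L_0:=\kappa p_0/(4r)$ for internal pairs.

Condition (ii) means that an agent can always postpone an irreversible move. The constant $L$ is arbitrary, so only the interaction inside a class must be weak. A given policy need not mix inside a class.

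## 3 Main results

### 3.1 Existence of the uniform value

Let $\mathcal R(\mu)\subset\mathcal P(\mathcal S)$ be the closure of the set of laws of $\mu_\tau$. Here $(\mu_t)$ ranges over the flows from $\mu$, and $\tau$ over the $\mathbb N$-valued times independent of the flow.

**Theorem 3.1** (Uniform value). *Under Assumption 2.1, for every $\mu\in\mathcal S$,*
$$
\lim_{\beta\to1}v_\beta(\mu)=v(\mu):=\max\Big\{\int\hat f\,d\pi:\ \pi\text{ invariant},\ s\sharp\pi\in\mathcal R(\mu)\Big\}.
$$
*The optimal average reward over $T$ steps has the same limit as $T\to\infty$. Moreover, for every $\varepsilon>0$ there is a flow from $\mu$, adapted to the common noise, such that*
$$
\mathbb E\Big[\liminf_{T\to\infty}\frac1T\sum_{t<T}\hat f(\mathbf a_t)\Big]\ge v(\mu)-\varepsilon .\tag{3.1}
$$

**Remark 3.2.**

(1) In contrast with the compact theory, the convergence need not be uniform, and $v$ need not be continuous. Take $\mathcal X=\mathbb R/\mathbb Z$, $B=\{0,1\}$, $X_{t+1}=X_t+b_tU$ and $\hat f=|\int\exp(2\pi ix)\,d\nu|$. For $\mu^k=du\,\delta_{-ku}$ we have $v_\beta(\mu^k)=\beta^k$ and $v(\mu^k)=1$. However, $\mu^k\to\lambda\otimes\lambda$, where $v=0$.

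(2) Take $\mathcal X$ and $B$ finite, $A$ a singleton, $\hat f$ linear and no common noise. The theorem then gives a uniform value for an MDP without observations whose transition matrices are unknown and have an arbitrary prior. For finitely supported priors, this is the result of [20] without signals.

(3) For finite $\mathcal X$, the common action may be a randomized decision rule applied to every agent. The theorem thus also covers a planner who cannot use the labels or the individual histories.

### 3.2 A model without long-run value

**Theorem 3.3.** *There are a real-analytic symmetric kernel $G$ on $I^2$ and, for every $\varepsilon\in(0,1]$, a model with the following properties. It has $19$ states, $A=\{-1,1\}$, a finite set $B$, no common noise and a linear reward with values in $[0,1]$. Its transition probabilities are polynomials in $u$ and in*
$$
\ell(\nu)=\varepsilon\iint G(u,u')\,aa'\,d\nu(u,x,a)\,d\nu(u',x',a').
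$$
*For an initial law $\mu$ under which all agents have the same state,*
$$
\liminf_{\beta\to1}v_\beta(\mu)\le\frac78,\qquad\limsup_{\beta\to1}v_\beta(\mu)=1 .
$$
*If $\lambda$ is replaced by any finitely supported law, then $v_\beta$ converges.*

**Remark 3.4.** The common action is only a convenience. Step 5 of the proof removes it and gives the same oscillation in a Lipschitz model of the form considered in [12].

### 3.3 Long-run limit of the $N$-agent problem

Suppose that Assumption 2.2 holds. For a state or an action of the lifted problem, let $\Theta(\cdot)\in\mathcal P_\lambda(I\times\mathcal D)$ be its **profile**, that is, the joint law of the label and the class. Define
$$
\bar g(\theta)=\max\Big\{\int\hat f\,d\pi:\ \pi\text{ invariant},\ \Theta=\theta\ \ \pi\text{-a.s.}\Big\},\qquad
\mathcal Tw(\theta)=\sup_{\mathbf a:\ \Theta(\mathbf a)=\theta}\mathbb E\big[w\big(\Theta(\hat F(\mathbf a,e_1))\big)\big].
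$$
In the Bellman operator of [12], the whole label–state marginal of $\mathbf a$ is prescribed. In $\mathcal T$, only the profile is prescribed, so the planner also chooses where the agents stand inside their classes.

**Theorem 3.5** (The two long-run limits). *Let Assumption 2.2 hold.*

*(i) As $\beta\to1$, $v_\beta$ converges uniformly to a Lipschitz function $v$ on $\mathcal S$.*

*(ii) The equation*
$$
g=\max(\bar g,\mathcal Tg)\quad\text{on }\mathcal P_\lambda(I\times\mathcal D)\tag{3.2}
$$
*has a least bounded Borel solution $g$. This solution is continuous, and for all $N$ and all $\mathbf x\in\mathcal X^N$,*
$$
\big|g_N(\mathbf x)-g\big(\Theta(\mu_N^\lambda[\mathbf x])\big)\big|\le CN^{-1/3}.
$$

*(iii) We have $v\le g\circ\Theta$. Equality holds on all of $\mathcal S$ if and only if $v(\mu)$ depends only on $\Theta(\mu)$.*

**Example 3.6** (The limits differ). There are two waiting states $o_+,o_-$ and two absorbing states $+1,-1$. The common noise is a fair sign. An agent at $o_\sigma$ has two actions:

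- If it waits, it moves to $o_+$ or $o_-$ with probability $1/2$ each.
- If it stops, it moves to $\sigma e_{t+1}$ with probability $3/4$, and to $-\sigma e_{t+1}$ otherwise.

The reward is $M^2$, where $M$ is the mass of $+1$ minus the mass of $-1$. Both Assumptions 2.1 and 2.2 hold. Let $\mu=\lambda\otimes\frac12(\delta_{o_+}+\delta_{o_-})$.

Let $z_t$ be the mass of the waiting states, and let $d_t$ be the mass stopped at $o_+$ minus the mass stopped at $o_-$. Then $M_{t+1}-M_t=\frac12d_te_{t+1}$ and $|d_t|\le z_t-z_{t+1}$.

Along a flow from $\mu$ we also have $|d_t|\le z_t/2$. Hence $3d_t^2\le z_t^2-z_{t+1}^2$, with equality when exactly the agents at $o_+$ stop. This gives $v(\mu)=1/12$.

In (3.2) we have $\bar g=M^2$. Now $\sum_t d_t^2\le1$, with equality when everyone is placed at $o_+$ and stopped. This gives $g(\Theta(\mu))=1/4$. The $N$-agent planner achieves this by waiting until all agents are at $o_+$ simultaneously.

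**Remark 3.7.** The proof constructs $O(N^{-1/3})$-optimal $N$-agent policies, whose initial phase may last exponentially long in $N$. We do not know whether the exponent $1/3$ is optimal. Theorem 3.5 does not cover states that an agent is forced to leave forever, or strong interactions inside a class.

## 4 Proof of main results

### 4.1 Proof of Theorem 3.1

The main step shows that a population can join a stationary flow from a state that is only weakly close to it.

**Lemma 4.1.** *Let Assumption 2.1 hold. Let $\pi$ be invariant, and let $\chi_n\to s\sharp\pi$ in $\mathcal P(\mathcal S)$. For every $\varepsilon>0$ and all large $n$, there is a flow $(\mathbf a^n_t)$ whose initial state has law $\chi_n$ and which satisfies*
$$
\mathbb E\Big[\liminf_{T\to\infty}\frac1T\sum_{t<T}\hat f(\mathbf a_t^n)\Big]\ge\int\hat f\,d\pi-3\varepsilon .
$$

*Proof.* By Skorokhod's theorem, take random states $\mu^n\sim\chi_n$ that converge a.s. to $\bar\mu_0\sim s\sharp\pi$. Using independent noise, run the stationary flow $\bar{\mathbf a}_t=(\bar\nu_t,\bar b_t)$ from $\bar\mu_0$. The sequence $\omega=(\bar{\mathbf a}_t,e_{t+1})_{t\ge0}$ is stationary.

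*Step 1: weak perturbations are small at most times.* Let $\phi$ be continuous on $I\times\mathcal X\times A$. Let $Z_t=(U,Y_t,\alpha_t)$ be an agent driven by the stationary flow. Given $\omega$, let $\phi_t(z)$ be the expectation of $\phi(Z_t)$ when the chain (2.1) starts from $z\in I\times\mathcal X$.

We claim that, for almost every $\omega$,
$$
h_n\rightharpoonup0\text{ weakly in }L^2(\bar\mu_0)\quad\Longrightarrow\quad\lim_{n\to\infty}\lim_{T\to\infty}\frac1T\sum_{t<T}\Big(\int\phi_th_n\,d\bar\mu_0\Big)^2=0 .\tag{4.1}
$$

Let $Z'$ be a copy of $Z$, independent of $Z$ given $\omega$. Given $\omega$, the shifted chains are independent, start from $\bar\mu_1$, and are driven by the shift of $\omega$. Hence $(\omega_t,Z_t,Z_t')_{t\ge0}$ is stationary.

By Birkhoff's theorem, $\frac1T\sum_{t<T}\phi(Z_t)\phi(Z'_t)$ converges a.s. Condition on $\omega$ and on the two starting points, and apply bounded convergence. For almost every $\omega$, we obtain a bounded function $H$ such that
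$$
\frac1T\sum_{t<T}\phi_t(z)\phi_t(z')\longrightarrow H(z,z')\qquad\bar\mu_0\otimes\bar\mu_0\text{-a.e.}
$$
The inner limit in (4.1) is therefore $\langle H,h_n\otimes h_n\rangle$. This tends to zero, since $h_n\otimes h_n\rightharpoonup0$ in $L^2(\bar\mu_0\otimes\bar\mu_0)$.

*Step 2: construction of the flow.* Fix $\delta,\eta>0$. Partition $\mathcal X$ into Borel sets $O_1,\dots,O_J$ of diameter at most $\delta$, such that $\bar\mu_0(I\times\partial O_j)=0$ a.s. Put
$$
q_j(u)=\bar\mu_0^u(O_j),\qquad q_j^n(u)=(\mu^n)^u(O_j).
$$
Almost surely, $\int\psi q_j^n\,du\to\int\psi q_j\,du$ for all continuous $\psi$, and hence for all $\psi\in L^1(I)$. For $y\in O_j$, set
$$
\rho(u,y)=\mathbf 1_{\{q_j(u)\ge\eta\}},\qquad\rho_n(u,y)=\mathbf 1_{\{q_j(u)\ge\eta\}}\frac{q^n_j(u)}{q_j(u)} .
$$
Then, almost surely,
$$
\rho_n\rightharpoonup\rho\text{ in }L^2(\bar\mu_0),\qquad\int(1-\rho)\,d\bar\mu_0\le J\eta.\tag{4.2}
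$$

Work conditionally on $(\mu^n,\omega)$. To an agent $(U,X_0)\sim\mu^n$ we attach a virtual agent with the *same label*. If $X_0\in O_j$ and $q_j(U)\ge\eta$, draw $Y_0$ from $\bar\mu_0^U(\cdot\mid O_j)$. Otherwise set $Y_0=X_0$. Restricted to the first case, the law of $(U,Y_0)$ is $\rho_n\bar\mu_0$.

The virtual agent follows the transitions (2.1) of the stationary flow. The real agent uses the same actions $\alpha_t$ and $\bar b_t$, and the two transitions are coupled optimally. By Assumption 2.1, the conditional mean of $d(X_t,Y_t)$ is at most $\delta$ for every $t$.

Let $\nu^n_t$ be the conditional law of $(U,X_t,\alpha_t)$. Since $P$ does not depend on $\nu$, the process $\mathbf a^n_t=(\nu^n_t,\bar b_t)$ is a flow from $\mu^n$. For every Lipschitz function $\phi$,
$$
\Big|\int\phi\,d(\nu^n_t-\bar\nu_t)\Big|\le\delta\,\mathrm{Lip}(\phi)+\|\phi\|_\infty\int(2-\rho_n-\rho)\,d\bar\mu_0+\Big|\int\phi_t(\rho_n-\rho)\,d\bar\mu_0\Big| .\tag{4.3}
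$$

*Step 3: the reward.* The set of $(\nu,\nu',b)$ with $|\hat f(\nu,b)-\hat f(\nu',b)|\ge\varepsilon$ is compact, and Lipschitz functions separate measures. Hence there are finitely many Lipschitz functions $\phi^k$ such that, for all $\nu,\nu',b$,
$$
|\hat f(\nu,b)-\hat f(\nu',b)|\le\varepsilon+\sum_k\Big|\int\phi^k\,d(\nu-\nu')\Big| .
$$
Choose $\delta$ small, and then $\eta$ small. By (4.1)–(4.3) and the Cauchy–Schwarz inequality,
$$
\limsup_{n\to\infty}\limsup_{T\to\infty}\frac1T\sum_{t<T}|\hat f(\mathbf a^n_t)-\hat f(\bar{\mathbf a}_t)|\le2\varepsilon\quad\text{a.s.}
$$
By Birkhoff's theorem, the averages of $\hat f(\bar{\mathbf a}_t)$ converge a.s. to a variable with mean $\int\hat f\,d\pi$. Fatou's lemma completes the proof. ∎

**Proof of Theorem 3.1.** Take nearly optimal flows for $v_\beta(\mu)$, and consider their occupation measures $(1-\beta)\sum_t\beta^t\,\mathrm{Law}(\mathbf a_t)$. Their state marginals belong to $\mathcal R(\mu)$. By Lemma A.1, their limit points as $\beta\to1$ are invariant. The compact set defining $v(\mu)$ is therefore nonempty, and $\limsup v_\beta(\mu)\le v(\mu)$. The same argument applies to averages over $T$ steps.

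Conversely, let $\pi$ attain $v(\mu)$. Choose flows from $\mu$ and independent times $\tau_n$ such that the laws $\chi_n$ of the states at time $\tau_n$ converge to $s\sharp\pi$. For a large $n$, follow the $n$-th flow until $\tau_n$. Then continue with the flow of Lemma 4.1, conditioned on its initial state. The first $\tau_n$ steps do not affect the long-run average, so we obtain (3.1).

The public randomization used by this flow can be generated from one uniform variable independent of the common noise. By Fubini's theorem, some fixed value of this variable preserves (3.1).

Finally, the lower limit of the Abel means of a bounded sequence is at least that of its Cesàro means. Thus (3.1) and Fatou's lemma give the lower bound for both families of values. ∎

### 4.2 Proof of Theorem 3.3

*Step 1: the model.* A **register** consists of a sign $\sigma\in\{-1,1\}$ and a flag in $\{0,1\}$. An agent either holds two registers, or is active with a sign, or is dead. This makes $16+2+1$ states. Initially, every agent holds two registers with sign $1$ and flag $1$. The reward is the mass $M_t$ of active agents.

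Let $B=\{\mathsf h,\mathsf t,\mathsf w_1,\mathsf w_{-1},\mathsf c\}$. These commands act on an agent with label $u$ who holds registers as follows. The two registers use independent coins.

- Under $\mathsf h$, each flag is multiplied by a Bernoulli variable of mean $u$. Under $\mathsf t$, the mean is $1-u$.
- Under $\mathsf w_{\pm1}$, a register with flag $1$ takes the sign $\pm1$, and we say that the write succeeds. All flags are then reset to $1$.
- Under $\mathsf c$, the agent becomes active with sign $\sigma$ if both registers have sign $\sigma$. Otherwise it dies.

An active agent dies if its action differs from its sign. If they agree, it dies with probability $\ell(\nu)$ and otherwise keeps its state. Death is absorbing.

Let $C_1$ be the absolute constant of Step 2, and let $0=j_0<j_1<\cdots$ be the integers chosen in Step 3. Define
$$
G(u,u')=\sum_{j\ge0}c_j\cos\big(2\pi j(u-u')\big),\qquad c_j=\exp\Big(-\frac{j_k}{4C_1}\Big)\quad\text{for }j_{k-1}\le j<j_k .
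$$
The sequence $(c_j)$ is nonincreasing and decays exponentially, so $G$ is real-analytic. Let $\bar a(u)$ be the mean action of label $u$ under $\nu$, and let $\bar a_j$ be its Fourier coefficients. Then
$$
\ell(\nu)=\varepsilon\sum_{j\ge0}c_j|\bar a_j|^2\in[0,1].
$$

*Step 2: high frequencies take exponential time.* There is no common noise, so it suffices to consider deterministic flows. Let $T\ge2$, and suppose that $\mathsf c$ is first issued at a time $\tau\le T$. Let $p(u)$ be the probability that a register of label $u$ has sign $1$ at that time.

The writes before $\tau$ succeed independently, with probabilities of the form $q_i=u^{k_i}(1-u)^{l_i}$. The last success determines the sign. Hence $|\partial p/\partial q_i|\le\prod_{j>i}(1-q_j)$.

Set $\eta=1/32$. On $[\eta,1-\eta]$ we have $|q_i'|\le q_i(k_i+l_i)/\eta$ and $q_i\le\exp(-\eta(k_i+l_i))$. The numbers $\gamma_i=q_i\prod_{j>i}(1-q_j)$ form a sub-probability vector with at most $T$ entries. On this interval, therefore,
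$$
|p'(u)|\le\eta^{-2}\sum_i\gamma_i\log\frac1{q_i}\le\eta^{-2}\sum_i\gamma_i\log\frac1{\gamma_i}\le\eta^{-2}\log(T+1).
$$

Put $h=2p-1$. Let $\tilde h$ equal $h$ on $[\eta,1-\eta]$, and interpolate linearly on the rest of the circle. Then $|\tilde h|\le1$, $\|h-\tilde h\|_{L^1}\le1/8$ and $\mathrm{Lip}(\tilde h)=O(\log T)$. By Parseval's identity, there is an absolute constant $C_1$ such that the frequencies $|j|\ge J$ of $\tilde h$ have $L^2$ norm at most $1/8$ whenever $J\ge C_1\log T$.

Now let $t>\tau$ satisfy $M_{t+1}\ge7/8$. Let $z_\pm(u)$ be the proportion of label $u$ that is active with sign $\pm1$ and plays this sign at time $t$. Put $z=z_++z_-$. Then
$$
z_+\le p^2,\qquad z_-\le(1-p)^2,\qquad\int z\,du\ge\tfrac78 .\tag{4.4}
$$
Both $p$ and $(1+\bar a)/2$ lie in $[z_+,1-z_-]$, so $|\bar a-h|\le2(1-z)$. Also, $h^2=2(p^2+(1-p)^2)-1\ge2z-1$. Consequently,
$$
\int\bar a\,h\,du\ge\int(4z-3)\,du\ge\tfrac12 .
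$$
Replacing $h$ by the frequencies $|j|<J$ of $\tilde h$ costs at most $1/4$. Hence $\sum_{|j|<J}|\bar a_j|^2\ge1/16$, and so $\ell(\nu_t)\ge\varepsilon c_{J-1}/32$.

Since $M_{t+1}\le(1-\ell(\nu_t))M_t$, at most $1+5/(\varepsilon c_{J-1})$ times satisfy $M_t\ge7/8$. A flow that does not issue $\mathsf c$ by time $T$ earns at most $\beta^T$. Thus
$$
v_\beta(\mu)\le\frac78+(1-\beta)\Big(1+\frac5{\varepsilon c_{J-1}}\Big)+\beta^T .
$$
Take $J=j_k$, $T=\lfloor\exp(j_k/C_1)\rfloor$ and $1-\beta=T^{-1/2}$. Then $c_{J-1}\sim T^{-1/4}$, so the right-hand side tends to $7/8$ as $k\to\infty$. This holds for every choice of the sequence $(j_k)$.

*Step 3: every frequency can be reached.* Set $j_1=1$ and suppose that $j_k$ has been chosen. Let $h_k(u)\in\{-1,1\}$ be the sign of $\sin(2\pi j_ku)$.

Fix integers $n$ and $n'$. For each word in $\{\mathsf h,\mathsf t\}^n$, issue the word and then write $h_k(i/n)$, where $i$ is the number of letters $\mathsf h$ in the word. Go through this list $n'$ times.

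Within one pass, the success probabilities sum to $1$. So the probability that no write succeeds is at most $\exp(-n')$. By a union bound and Chebyshev's inequality, the probability that some write with $|i/n-u|>n^{-1/4}$ succeeds is at most $n'/(4\sqrt n)$.

Choose $n'$ large and then $n$ large. We obtain a sequence of commands, of some length $T_k$, after which a register differs from $h_k(U)$ with probability at most $1/k$.

Next issue $\mathsf c$, and let every agent, dead or alive, play $h_k(U)$ forever. The function $h_k$ has no frequency below $j_k$, so $\ell\le c_{j_k}$. Hence
$$
v_\beta(\mu)\ge\Big(1-\frac2k\Big)\beta^{T_k+1}\frac{1-\beta}{1-\beta+c_{j_k}} .
$$
Put $1-\beta_k=1/(k(T_k+1))$, and choose $j_{k+1}>j_k$ so large that $c_{j_k}\le(1-\beta_k)/k$. Then $v_{\beta_k}(\mu)\to1$.

*Step 4: finitely many labels.* Take two states and an action for the first one. Couple the states maximally at each label, and give coupled agents the same action. The label–action law is unchanged, and so is $\ell$. The lifted dynamics is therefore non-expansive for the fibered distance. With finitely many labels, this distance is compact.

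Renault [17] proved that a deterministic dynamic programming problem with a precompact state space, a non-expansive transition correspondence and a uniformly continuous reward has a uniform value, and that its finite-horizon values converge uniformly. The discounted values then converge as well [11].

*Step 5: removing the common action.* Add a vote in $B$ to each individual action, and let $\varrho_b$ be the share of the vote $b$. Each agent makes the transition prescribed by $b$ with probability $(2\varrho_b-1)^+$, and dies with the remaining probability. This kernel is Lipschitz in $(u,\nu)$.

At each time, at most one command can be obeyed, and the additional deaths are independent of the registers. Hence (4.4) and Step 2 remain valid. Unanimous votes reproduce Step 3. ∎

### 4.3 Proof of Theorem 3.5

Throughout this section, $m_t$ is the mass of the exiting pairs at time $t$. By Lemma A.2, the total $\sum_tm_t$ is controlled by a constant $\Lambda_0$.

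We repeatedly use the following consequence of Assumption 2.2. An agent who plays uniformly chosen internal actions for $r$ steps reaches any given state of its class with probability at least $p_0$.

#### 4.3.1 The limit of the discounted values

Fix a flow $(\mathbf a_t)$ from $\mu$, and another state $\mu'$. We work conditionally on the flow and on the common noise. Let $(U,Y_t,\alpha_t)$ be driven by the flow, and couple $(U',X_0)\sim\mu'$ optimally with $(U,Y_0)$.

We define the second agent, and the flow $(\nu'_t,b_t)$ of its laws, by induction. If $X_t=Y_t$, it plays $\alpha_t$ and the two transitions are maximally coupled. Otherwise it plays a uniform internal action and moves independently. Put $w_t=\max_{k\le t}\mathcal W(\nu_k,\nu'_k)$.

Call the pair *lost* from time $0$ if $X_0\ne Y_0$. Call it lost from time $t+1$ if $(Y_t,\alpha_t)$ is exiting and $(X_t,X_{t+1})\ne(Y_t,Y_{t+1})$. Until the pair is lost, both agents are in the same class.

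Condition also on $(U,U',X_0)$ and on the whole path of the first agent. Two agents in the same state separate with probability at most $\kappa^{-1}$ times the $\ell^1$ distance between their transition laws. While the first agent uses internal pairs, two agents of the same class meet within $r$ steps with probability at least $p_0$. Summing over the last separation time gives
$$
\mathbb P(X_t\ne Y_t,\text{ not lost at }t)\le\frac r{\kappa p_0}\big(L|U-U'|+L_0w_t\big)\le C|U-U'|+\frac{w_t}4 .
$$

It follows that an exiting step at time $k$ makes the pair lost with probability at most $C(|U-U'|+w_k)$. Now remove the additional conditioning. An exiting step occurs at time $k$ with probability $m_k$. Given the initial data, the expected number of such steps is at most $\Lambda_0$. Therefore
$$
\mathcal W(\nu_t,\nu_t')\le\mathbb E|U-U'|+2\,\mathbb P(X_t\ne Y_t)\le C\,\mathcal W(\mu,\mu')+\frac{w_t}2+C\sum_{k<t}m_kw_k .
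$$
The right-hand side is nondecreasing in $t$, so it also bounds $w_t$. Since $\sum_km_k\le\Lambda_0$, Gronwall's lemma gives $w_t\le C\,\mathcal W(\mu,\mu')$ for all $t$. The functions $v_\beta$ are thus Lipschitz, uniformly in $\beta$.

We conclude by a standard compactness argument (see [18]). Let $w$ be a uniform limit of $v_\beta$ along a sequence $\beta\to1$. The Bellman equation gives
$$
w(s(\mathbf a))\ge\mathbb E[w(\hat F(\mathbf a,e_1))]\quad\text{for all }\mathbf a\in\mathbf A.\tag{4.5}
$$
For $\beta'>\beta$, the weights $(1-\beta')\beta'^t$ are a convex combination of shifts of the weights $(1-\beta)\beta^t$. Hence
$$
v_{\beta'}(\mu)\le\sup_{t,\ \text{flows}}\mathbb E[v_\beta(\mu_t)]\le w(\mu)+\|v_\beta-w\|_\infty .
$$
Every limit point is therefore at most $w$. By symmetry, the limit point is unique. This proves (i).

#### 4.3.2 Two tracking lemmas

Let $K=\lceil N^{1/3}\rceil$ and $\varepsilon_N=1/K+\sqrt{K/N}$. Split the agents into $K$ groups of consecutive indices. This divides $I$ into **blocks** of length at most $2/K$, and we fix a reference label in each block.

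For a measure $\nu$, let $[\nu]$ be the vector of its masses after each label is replaced by its block. We use the same notation for states and profiles. Then
$$
\mathcal W(\nu,\nu')\le2/K+\big|[\nu]-[\nu']\big|.\tag{4.6}
$$

A **system** is either the continuum or the $N$-agent population. Two errors occur repeatedly:

- Replacing a label by its reference label changes a transition law by at most $2L/K$.
- When agents of the finite population draw actions or transitions independently, the variances of the resulting block masses sum to at most $1/N$. The expected $\ell^1$ deviation is thus at most $C\sqrt{K/N}$.

In both lemmas, one system is the *leader* and another is the *follower*. They share the common noise and the common actions. The follower observes the leader. This is admissible, since the follower's planner can simulate the leader with independent randomization. Quantities of the follower carry a prime.

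**Lemma 4.2** (Tracking inside the classes). *Suppose that the leader has profile $\theta$ and uses only internal pairs. A follower with profile $\theta'$ has a control, using only internal pairs, such that*
$$
\limsup_{t\to\infty}\mathbb E\,\mathcal W(\nu_t,\nu'_t)\le C\big(|[\theta]-[\theta']|+\varepsilon_N\big).
$$

*Proof.* We work in rounds of $r$ steps. At the start $t$ of a round, put $\Delta_t=|[\mu_t]-[\mu'_t]|$ and $\gamma=[\mu_t]\wedge[\mu_t']$. Mark a part of the follower's population with block masses $\gamma$, up to a rounding error of at most $CK/N$.

During the round, marked agents draw their actions from the leader's current distribution of actions given the block and the state. Where this distribution is undefined, take it uniform over the internal actions. Unmarked agents play uniform internal actions.

Let $\Pi$ be the $r$-step transition matrix on (block, state) built from the leader's action distributions, the reference labels and the leader's measures $\nu_k$. Let $\Pi'$ be the analogous matrix for uniform internal actions and the follower's measures $\nu'_k$. Put
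$$
\xi=([\mu_t]-\gamma)\Pi,\qquad\xi'=([\mu'_t]-\gamma)\Pi' .
$$
Stochastic matrices do not increase the $\ell^1$ norm, so the errors of the successive steps add up. Thus $[\mu_{t+r}]$ equals $\gamma\Pi+\xi$, up to an error of conditional mean at most $C\varepsilon_N$. Similarly, $[\mu'_{t+r}]$ equals $\gamma\Pi+\xi'$, with the additional error $L_0\sum_k\mathcal W(\nu_k,\nu_k')$.

The same comparison at the intermediate times, together with (4.6), gives
$$
\mathbb E_t\mathcal W(\nu_k,\nu'_k)\le\Delta_t+C\varepsilon_N+L_0\sum_{t\le l<k}\mathbb E_t\mathcal W(\nu_l,\nu'_l)\le(1+L_0)^{k-t}(\Delta_t+C\varepsilon_N)\tag{4.7}
$$
for $t\le k<t+r$. Here $\mathbb E_t$ denotes conditioning at the start of the round. Since $(1+L_0)^r-1\le p_0/2$, we obtain
$$
\mathbb E_t\Delta_{t+r}\le\mathbb E_t|\xi-\xi'|+\tfrac{p_0}2\Delta_t+C\varepsilon_N .
$$

Fix a block and a class, and let $n$ and $n'$ be the masses of $\xi$ and $\xi'$ there. The vector $\xi'$ gives mass at least $p_0n'$ to every state of the class. The overlap of the two vectors there is thus at least $p_0\min(n,n')$.

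Summed over blocks and classes, $n+n'$ gives $\Delta_t$, and $|n-n'|$ gives $|[\theta]-[\theta']|$. Hence
$$
|\xi-\xi'|\le(1-p_0)\Delta_t+p_0|[\theta]-[\theta']| .
$$
It follows that
$$
\mathbb E\Delta_{t+r}\le(1-p_0/2)\,\mathbb E\Delta_t+p_0|[\theta]-[\theta']|+C\varepsilon_N .
$$
Iterate this inequality and use (4.7). ∎

Let $\bar g_N(\mathbf x)$ be the optimal average reward of $N$ agents restricted to internal pairs. We apply Lemma 4.2 to two kinds of leaders. One is an optimal restricted $N$-agent policy. The other is the stationary flow of a maximizer for $\bar g(\theta)$, which uses only internal pairs by Lemma A.2.

A continuum follower keeps its profile $\theta'$. By Lemma A.1, its long-run reward is at most $\bar g(\theta')$. Writing $\theta_{\mathbf x}=\Theta(\mu_N^\lambda[\mathbf x])$, we obtain
$$
\begin{aligned}
|\bar g_N(\mathbf x)-\bar g(\theta)|&\le C\big(|[\theta_{\mathbf x}]-[\theta]|+\varepsilon_N\big),\\
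|\bar g(\theta')-\bar g(\theta)|&\le C\big(|[\theta']-[\theta]|+\varepsilon_N\big).
\end{aligned}\tag{4.8}
$$

A **reduced control** of a system is a control in which, before each step, the planner may move every agent to any state of its class. We write $\theta_t$ for the resulting profiles.

**Lemma 4.3** (Tracking between the classes). *For every reduced control of the leader, there is a reduced control of the follower such that, for all $n$,*
$$
\mathbb E\,\big|[\theta_n]-[\theta'_n]\big|\le C\big(|[\theta_0]-[\theta'_0]|+\varepsilon_N\big).
$$

*Proof.* A *cell* $j$ is a pair (block, class). Put $d_t=[\theta_t]-[\theta'_t]$.

*Step 1: the control.* Let $\sigma_t$ be the restriction of $[\nu_t]$ to the exiting pairs, and let $\sigma_t(j)$ be its total mass in cell $j$. In that cell, the follower plans the exits
$$
\sigma'_t=\sigma_t\min\big(1,[\theta'_t](j)/\sigma_t(j)\big),
$$
with $\sigma'_t=0$ if $\sigma_t(j)=0$. It assigns its remaining mass to internal pairs in the same proportions as the leader. If the leader uses no internal pair there, the choice is arbitrary.

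The resulting plan $\tilde\nu_t$ satisfies $|\tilde\nu_t-[\nu_t]|=|d_t|$. Each follower agent draws its state–action pair independently from the plan, conditioned on its cell.

Put $\zeta_t=|[\nu'_t]-\tilde\nu_t|$, which is zero for a continuum follower. For the finite population, conditioning on one agent's draw changes the mean of $\zeta_t$ by at most $2/N$. Hence
$$
\mathbb E[m_t'\zeta_t]\le C\varepsilon_N\,\mathbb E[m'_t].\tag{4.9}
$$

*Step 2: the error equation.* Let the matrix $Q^0$ send (block, state, action) to its current cell. Let $Q_t$ send it to the law of the next cell, computed with the reference label, the leader's $\mathbf a_t$ and $e_{t+1}$. Internal pairs do not change the profile. With $y_t=\sigma_t-\sigma'_t\ge0$, we therefore have
$$
d_{t+1}-d_t=y_t(Q_t-Q^0)+(\mathcal M_{t+1}-\mathcal M_t)+R_t .
$$

The martingale $\mathcal M$ starts at $0$. It collects the centered transitions of the exiting agents, and the centered draws of the follower multiplied by $Q_t-Q^0$. These draws are independent of $e_{t+1}$. The variances of its increment sum to at most $C\,\mathbb E[m_t+m_t']/N$. Lemma A.2, Doob's inequality and the Cauchy–Schwarz inequality give
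$$
\mathbb E\sum_j\max_{t\le n}|\mathcal M_t(j)|\le C\sqrt{K/N}.\tag{4.10}
$$

The remainder $R_t$ comes from the labels and from the difference between $\nu_t$ and $\nu_t'$. By (4.6),
$$
|R_t|\le C(m_t+m'_t)/K+Cm'_t\big(|d_t|+\zeta_t\big).\tag{4.11}
$$

*Step 3: the follower misses few exits.* Write $d_t=E_t+\mathrm{In}_t-\mathrm{Out}_t$, where
$$
E_t=d_0+\mathcal M_t+\sum_{k<t}R_k,\qquad\mathrm{In}_t=\sum_{k<t}y_kQ_k,\qquad\mathrm{Out}_t=\sum_{k<t}y_kQ^0 .
$$
Put $E^*_t(j)=\max_{k\le t}|E_k(j)|$.

Let $k<t$ be the last time at which $y_kQ^0(j)>0$. At that time, $y_kQ^0(j)=\sigma_k(j)-[\theta'_k](j)\le d_k(j)$. Therefore
$$
\mathrm{Out}_t(j)\le\mathrm{Out}_k(j)+d_k(j)=E_k(j)+\mathrm{In}_k(j)\le E^*_t(j)+\mathrm{In}_t(j).
$$
If there is no such time, the resulting bound on $\mathrm{Out}_t(j)$ is trivial.

Multiply by the function $\Lambda$ of Lemma A.2 and sum over the cells. By (A.1),
$$
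\sum_{k<t}|y_k|\le\langle\Lambda,\mathrm{Out}_t-\mathrm{In}_t\rangle\le\Lambda_0|E^*_t| .
$$
Consequently, $|d_t|\le(1+2\Lambda_0)|E^*_t|$.

*Step 4: conclusion.* By (4.9)–(4.11) and Lemma A.2, there is a random variable $\Xi$ with $\mathbb E\,\Xi\le C(|d_0|+\varepsilon_N)$ such that
$$
|d_t|\le\Xi+C\sum_{k<t}m'_k|d_k|\qquad\text{for all }t\le n.
$$
Gronwall's lemma gives $|d_n|\le\Xi\exp(C\sum_{k<n}m'_k)$. By Lemma A.2, this sum exceeds $\Lambda_0+1$ with probability at most $C/N$. On that event we use $|d_n|\le2$. ∎

#### 4.3.3 Proof of (ii) and (iii)

By compactness, $\bar g$ is upper semicontinuous. The operator $\mathcal T$ preserves bounded upper semicontinuous functions and admits Borel maximizers. Internal actions preserve the profile, so $\mathcal Tw\ge w$ for every $w$. Define
$$
g(\theta):=\sup_n\mathcal T^n\bar g(\theta)=\sup\mathbb E[\bar g(\theta_n)].\tag{4.12}
$$
The last supremum runs over $n$ and over the reduced controls of the continuum from $\theta$. The equality is finite-horizon dynamic programming.

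Monotone convergence gives $\mathcal Tg=g$. Every bounded Borel function $w\ge\bar g$ with $\mathcal Tw\le w$ dominates $g$. Thus $g$ is the least solution of (3.2).

Lemma A.3 gives the same representation for $g_N$, with $\bar g_N$ in place of $\bar g$. Apply Lemma 4.3 in both directions and then use (4.8). This yields
$$
|g_N(\mathbf x)-g(\theta_{\mathbf x})|\le C\varepsilon_N\le CN^{-1/3}.
$$
For two continuum systems, the same argument gives $|g(\theta)-g(\theta')|\le C(|[\theta]-[\theta']|+\varepsilon_N)$ for every $N$. For fixed $N$, the map $\theta\mapsto[\theta]$ is continuous. Hence $g$ is continuous, which proves (ii).

For (iii), let $\pi$ be a limit point of the occupation measures of nearly optimal flows for $v_\beta(\mu)$. It is invariant, and $\int\hat f\,d\pi=v(\mu)$. It uses only internal pairs, so its conditional laws given $\Theta$ are invariant too. Moreover, $g(\Theta(\mu_t))$ is a supermartingale along every flow. Since $g$ is continuous,
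$$
v(\mu)\le\int\bar g\circ\Theta\,d\pi\le\int g\circ\Theta\,d\pi\le g(\Theta(\mu)).
$$

Now suppose that $v=w\circ\Theta$. The function $w$ is continuous, because $\Theta$ is a continuous surjection between compact metric spaces. By (4.5), $\mathcal Tw\le w$. Following the stationary flow of a maximizer for $\bar g(\theta)$ shows that $w\ge\bar g$. Hence $g\le w$, and $v=g\circ\Theta$. The converse implication is immediate. ∎

## Appendix A. Some technical results

**Lemma A.1.** *Under Assumption 2.1 or Assumption 2.2, the map $\hat F(\cdot,e)$ is continuous and the invariant measures form a compact set. For any sequence of flows, every limit point of the discounted occupation measures as $\beta\to1$ is invariant. The same holds for Cesàro occupation measures as $T\to\infty$.*

*Proof.* For compact $Y$, the space $C(I\times Y)$ is dense in $L^1(I;C(Y))$. Convergence in $\mathcal P_\lambda(I\times Y)$ therefore implies convergence of the integrals of bounded Borel functions that are continuous in $y$. This gives the continuity of $\hat F(\cdot,e)$ under Assumption 2.1. Under Assumption 2.2, it follows from (iii).

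For $h\in C(\mathcal S)$, the function $\mathbf a\mapsto h(s(\mathbf a))-\mathbb E[h(\hat F(\mathbf a,e_1))]$ is then continuous. A measure is invariant exactly when all these functions have integral zero. By telescoping, their integral against an occupation measure is at most $2(1-\beta)\|h\|_\infty$, or $2\|h\|_\infty/T$, in absolute value. ∎

**Lemma A.2.** *Under Assumption 2.2, there is a function $\Lambda:\mathcal X\to[0,\Lambda_0]$, constant on each class, such that*
$$
\sum_yP(y\mid u,x,a,\mathbf a,e)\Lambda(y)\le\Lambda(x)-1\tag{A.1}
$$
*for every exiting pair $(x,a)$ and all $u,\mathbf a,e$. Consequently:*

*(a) The expected number of exiting steps of an agent is at most $\Lambda_0$.*

*(b) Every reduced control of the continuum satisfies $\sum_tm_t\le\Lambda_0$ pathwise. In particular, stationary flows use only internal pairs.*

*(c) Every reduced control of $N$ agents satisfies $\mathbb E\sum_tm_t\le\Lambda_0$, and $\mathbb P(\sum_{t<n}m_t>\Lambda_0+1)\le C/N$ for all $n$.*

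*Proof.* Let $\mathcal D'$ be a nonempty family of classes. Suppose that each $D\in\mathcal D'$ has an exiting pair whose successors all lie in $\bigcup\mathcal D'$. Draw arrows from $D$ to the classes of these successors. A terminal strongly connected component of this graph contains at least two classes, and its union is an end component. This contradicts maximality.

Hence $\mathcal D'$ contains a class all of whose exiting pairs have a successor outside $\bigcup\mathcal D'$. Remove such classes one at a time, starting from $\mathcal D$. This gives an enumeration $D_1,D_2,\dots$ in which every exiting pair of $D_j$ has a successor in some $D_i$ with $i<j$.

Take $\Lambda_0=(2/\kappa)^{|\mathcal D|}$, and put $\Lambda=\Lambda_0(1-(\kappa/2)^j)$ on $D_j$. For $x\in D_j$, the left-hand side of (A.1) is at most $\Lambda_0(1-2(\kappa/2)^j)$, which is at most $\Lambda(x)-1$.

Statements (a) and (b), and the expectation bound in (c), follow by summing (A.1) over time. For $N$ agents, $\sum_{t<n}m_t$ is at most $\Lambda_0$ plus a centered martingale whose variance is at most $C\,\mathbb E\sum_tm_t/N$. Chebyshev's inequality gives the remaining bound. ∎

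**Lemma A.3.** *Under Assumption 2.2, $g_N(\mathbf x)=\sup\mathbb E[\bar g_N(\mathbf X_n)]$, where the supremum runs over $n$ and over the reduced controls of $N$ agents from $\mathbf x$.*

*Proof.* Under uniform internal actions, any configuration with the same classes is reached in $r$ steps with probability at least $p_0^N$. Each rearrangement can therefore be realized in an a.s. finite time. The planner can thus reproduce $n$ reduced steps, and then play optimally with internal pairs. This proves the inequality $\ge$.

Conversely, take an optimal stationary deterministic policy. By Lemma A.2, the recurrent classes of the induced chain on $\mathcal X^N$ use only internal pairs. On each of them, the average reward is at most $\bar g_N$. Hence $g_N(\mathbf x)\le\liminf_n\mathbb E[\bar g_N(\mathbf X_n)]$. An ordinary control is in particular a reduced control, which proves the inequality $\le$. ∎
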